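# A sharp threshold at $p=3$ for the Ai–Zhang path-following method, with exact plane search in $\ell_p$ wide neighborhoods, for monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large-update method of Ai and Zhang for monotone linear complementarity problems keeps the Euclidean norm of $(\tau\mu e-xs)^+$ at most $\beta\tau\mu$, where $\tau\le 1/4$ and $\beta\le 1/2$. It divides the duality gap by $\exp(L)$ in $O(\sqrt nL)$ iterations. We widen the neighborhood by using the $\ell_p$ norm, for a fixed $2\le p<\infty$, and leave the target, the two search directions and the exact plane search unchanged. The $O(\sqrt nL)$ bound survives if and only if $p\le3$. For $p\ge3$ the method takes $O(n^{(p-1)/(p+1)}L)$ iterations. We construct linear programs and starting points on which it attains this order, for all large $n$ and all $1\le L\le n^{1/4}$.

**Keywords:** Monotone LCP, wide neighborhood, plane search, iteration lower bound.

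**Mathematics Subject Classification:** 90C33, 90C51, 90C60.

## 1 Introduction

We study the monotone linear complementarity problem

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad x^Ts=0,$$

in which $M\in\Re^{n\times n}$ has a positive semidefinite symmetric part. Linear programming corresponds to a block skew-symmetric $M$. We write $\mu=x^Ts/n$, and $L\ge1$ denotes the logarithm of the factor by which $\mu$ is to be reduced.

The wide-neighborhood method of Kojima, Mizuno and Yoshise [5] has an $O(nL)$ iteration bound. Building on Ai [1], Ai and Zhang [2] lowered this to $O(\sqrt nL)$ by two changes. They split the Newton direction towards the target $\tau\mu e$ into two parts with separate step sizes. They also measured centrality by the Euclidean norm of the shortfall $(\tau\mu e-xs)^+$. The approach was extended to semidefinite optimization by Li and Terlaky [6] and to sufficient horizontal LCP by Potra [8].

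The Euclidean norm is essential to the analysis in [2]. If a shortfall of Euclidean norm $O(\eta\mu)$ is allowed, the bound becomes $O(\eta\sqrt nL)$; see also [6]. When only the $\ell_p$ norm is bounded, $\eta$ can be of order $n^{1/2-1/p}$, and the same argument gives $O(n^{1-1/p}L)$. This suggests that $p=2$ is the limit of the method.

We show that the limit is $p=3$. With the exact plane search of [2], the worst-case iteration counts are as follows.

| Norm | Argument of [2] | This paper |
|---|---|---|
| $2<p<3$ | $O(n^{1-1/p}L)$ | $O(\sqrt nL)$ |
| $p=3$ | $O(n^{2/3}L)$ | $\Theta(\sqrt nL)$ |
| $3<p<\infty$ | $O(n^{1-1/p}L)$ | $\Theta(n^{(p-1)/(p+1)}L)$ |

The upper bounds hold for every monotone LCP and every starting point in the neighborhood. The lower bounds hold for large $n$ and $L\le n^{1/4}$, on linear programs with real data. Their starting points have no shortfall, but are not on the central path.

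The closest lower bounds known to us are the following. Todd and Ye [9] proved that a class of long-step methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [4] bent the central path by repeating redundant constraints, a device that we borrow. With such examples, Mut and Terlaky [7] showed that the exponent $1/2$ cannot be lowered for a variant of the Mizuno–Todd–Ye method. Allamigeon, Benchimol, Gaubert and Joswig [3] obtained exponentially many iterations when $L$ is exponentially large.

These results exploit the shape of the central path. That alone cannot force more than order $\sqrt nL$ iterations, because short-step methods follow every central path at that rate. In our examples, the plane search chooses long steps which lead to points that are expensive to leave. We know of no earlier lower bound above order $\sqrt nL$ for the method of [2], and of no $O(\sqrt nL)$ upper bound for it with $p>2$.

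Section 2 defines the method. Section 3 contains the estimates for the upper bound, which is proved in Section 4. The linear programs are constructed in Section 5, and the lower bound is proved in Section 6.

As for notation, $e$ is the vector of ones, and products, quotients, powers and inequalities of vectors are componentwise. We put $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. A norm without subscript is Euclidean, and a prime marks a value after a step.

## 2 Measuring the small components in the $\ell_p$ norm

Fix $0<\tau\le1/4$, $0<\beta\le1/2$ and $2\le p<\infty$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on these three numbers. For a point of $\mathcal F_{++}=\{(x,s)>0\mid s=Mx+q\}$ let

$$w=xs/\mu,\qquad d=(\tau e-w)^+,\qquad H=\|d\|,\qquad D=\|d\|_1/n .$$

Our neighborhood is

$$\mathcal W_p=\{(x,s)\in\mathcal F_{++}\mid \|d\|_p\le\beta\tau\}.$$

It grows with $p$, and $\mathcal W_2$ is the neighborhood $\mathcal N(\tau;\beta)$ of [2]. On $\mathcal W_p$ we have $d\le(\tau/2)e\le w$. Also $H^2\le\|d\|_1$ and $D\le H/\sqrt n$.

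For $\alpha=(\alpha_1,\alpha_2)\in\Re^2$, let $(\Delta x,\Delta s)$ solve

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu r,\qquad r=\alpha_1(\tau e-w)^-+\alpha_2d .$$

This is the combination of the two directions of [2] with step sizes $\alpha_1$ and $\alpha_2$. As in the analysis of [2], the same $\tau$ appears in the target and in the neighborhood. Put

$$P(\alpha)=(x+\Delta x)(s+\Delta s)/\mu,\qquad \nu(\alpha)=1-e^TP(\alpha)/n,$$

so that $\mu'=(1-\nu)\mu$. We call $\alpha$ *admissible* if $\alpha\in[0,1]^2$ and $(x+\Delta x,s+\Delta s)\in\mathcal W_p$.

**Algorithm 2.1.**

*Input:* $(x^0,s^0)\in\mathcal W_p$ and $L\ge1$.

**Step 0** Put $k=0$.

**Step 1** Stop if $\mu_k\le\exp(-L)\mu_0$.

**Step 2** At $(x^k,s^k)$, choose any admissible $\alpha$ that maximizes $\nu(\alpha)$.

**Step 3** Take the step, increase $k$ by one, and return to Step 1.

The maximum in Step 2 is attained unless the supremum equals 1. In that case a limit point solves (LCP), and we stop there. For $p=2$ this is the algorithm of [2, Theorem 4.1] with $\eta=1$.

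## 3 Technical lemmas

Throughout this section $(x,s)\in\mathcal W_p$. The vectors

$$z=\frac{r}{2\sqrt w},\qquad u=\frac{s\Delta x-x\Delta s}{2\mu\sqrt w}$$

are linear in $\alpha$, and $P=w+r+z^2-u^2$. Monotonicity gives $\|u\|\le\|z\|$. Directly from the definitions,

$$4\|z\|^2\le n\alpha_1^2+\alpha_2^2\min\{\|d\|_1,\,2H^2/\tau\},\tag{1}$$

$$\nu=\alpha_1(1-\tau+D)-\alpha_2D-(\|z\|^2-\|u\|^2)/n .\tag{2}$$

Thus $\nu$ is concave. For $\alpha\in[0,1]^2$ we obtain

$$\tfrac12\alpha_1-\tfrac54\alpha_2D\le\nu\le\alpha_1,\tag{3}$$

$$\tau e-P\le(1-\alpha_2)d-\Delta x\Delta s/\mu\le(1-\alpha_2)d+u^2 .\tag{4}$$

If also $\nu\ge0$, then (1) and (3) give

$$\alpha_1\sqrt n+\|z\|\le C(\nu\sqrt n+\alpha_2H).\tag{5}$$

**Proposition 3.1.** *If $\alpha\in[0,1]^2$, $\nu(\alpha)\ge0$ and $\|(\tau e-P(\alpha))^+\|_p\le\beta\tau$, then $\alpha$ is admissible.*

*Proof.* We have $P>0$ and $x'/x+s'/s=2e+r/w\ge e$, so $x',s'>0$. Moreover $w'=P/(1-\nu)\ge P$. □

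Let $\bar H=\max\{H,1\}$ and

$$g=\Big(\frac8{\bar H\sqrt n},\ \frac1{\bar H^2}\Big).$$

By (1), $\|u(g)\|\le\|z(g)\|\le C/\bar H$. The next lemma is the one-step estimate of [2], adapted to $\mathcal W_p$.

**Lemma 3.2.** *The step of Algorithm 2.1 satisfies $\nu\ge c/(\bar H\sqrt n)$.*

*Proof.* Try $\alpha=\epsilon g$ for a small constant $\epsilon>0$. By (3), $\nu\ge2\epsilon/(\bar H\sqrt n)$. By (4),

$$\|(\tau e-P)^+\|_p\le(1-\epsilon/\bar H^2)\beta\tau+C\epsilon^2/\bar H^2\le\beta\tau .$$

Proposition 3.1 applies. □

Since $H\le n^{1/2-1/p}$, this yields $O(n^{1-1/p}L)$ iterations. To improve on it we use $H^2$ as a potential. The following lemma will imply that every slow iteration from the boundary decreases the potential.

**Lemma 3.3.** *If $\|d\|_p=\beta\tau$ and $H\ge1$, then the step of Algorithm 2.1 satisfies*

$$\alpha_2H^2+\nu\|d\|_1+\nu\sqrt n\ge c .$$

*Proof.* Suppose that the left side is at most $\epsilon^2$, for a small constant $\epsilon$. We show that $\alpha+\epsilon g$ is a better admissible step. For $|t|\le\epsilon$ define

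$$\Phi(t)=\|(\tau e-P(\alpha+tg))^+\|_p^p .$$

By (5), both step sizes and the norms $\|u\|,\|z\|$ are $O(\epsilon)$ on this segment.

First consider $t=0$, and let $y=(\tau e-P(\alpha))^+$. Since $P=(1-\nu)w'$, we have $y\le d'+\nu e$. Convexity then gives $y_i^p\le (d_i')^p+p\nu y_i^{p-1}$. Chebyshev's sum inequality, with weights $d_i$, gives

$$H^2\sum_i d_i^{p-1}\le\|d\|_1\sum_i d_i^p\le\|d\|_1 .$$

As $y\le d+u^2$ and $\|d\|_1\ge H^2$, it follows that $\sum_i y_i^{p-1}\le C\|d\|_1/H^2$. Hence

$$\Phi(0)\le(\beta\tau)^p+C\epsilon^2/H^2 .$$

At $t=-\epsilon$ the second step size equals $-a$, with $\epsilon/(2H^2)\le a\le1$. Whenever $d_i>0$,

$$\tau-P_i\ge(1+a)d_i-a^2d_i^2/(4w_i)\ge(1+a/2)d_i .$$

Therefore

$$\Phi(-\epsilon)\ge(\beta\tau)^p\big(1+\epsilon/(4H^2)\big).$$

An index with $w_i>1$ has $P_i>\tau$ on the whole segment, and does not contribute to $\Phi$. For the other indices, $\tau-P_i\le1$ and

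$$|\partial_tP_i|^2+|\partial_t^2P_i|\le C\big(z_i(g)^2+u_i(g)^2\big).$$

Since $p\ge2$, the derivative of $\Phi$ is Lipschitz with constant $C/H^2$. For small $\epsilon$ we conclude that

$$\Phi(\epsilon)\le2\Phi(0)-\Phi(-\epsilon)+C\epsilon^2/H^2\le(\beta\tau)^p .$$

Finally, by (2), the derivative of $\nu(\alpha+tg)$ is at least $5/(H\sqrt n)-C\epsilon/(Hn)>0$. So $\alpha+\epsilon g$ is admissible and has a larger $\nu$, a contradiction. □

Next we bound the growth of the potential by the progress made. Put

$$\bar p=\max\{p,3\},\qquad \Gamma=n^{(\bar p-1)/(\bar p+1)}\ge\sqrt n .$$

**Lemma 3.4.** *Let $\alpha$ be admissible with $\nu\ge0$, and let $y=((1-\alpha_2)d-\tfrac14\tau\nu e)^+$. For a constant $C_1\ge1$,*

$$\|d'\|^2\le\|y\|^2+\tfrac12\alpha_2H^2+C_1\alpha_2\Gamma^2/n+C_1\Gamma\nu .$$

*Proof.* We have $w'=P+\nu w'\ge P+\tfrac12\tau\nu e$. With (4), this gives $d'\le y+f$, where $f=(u^2-\tfrac14\tau\nu e)^+$. Hence

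$$\|d'\|^2\le\|y\|^2+2\sum_id_i'\min\{d_i',f_i\}.$$

Split the sum at $\delta=c_0n^{-1/(\bar p+1)}$, where $c_0$ is a small constant.

Each term is at most $(d_i')^{3/2}|u_i|$. Also

$$\sum_{d_i'>\delta}(d_i')^3\le\delta^{3-\bar p}\le C\Gamma^2/n .$$

By the Cauchy–Schwarz inequality and (5), the terms with $d_i'>\delta$ add up to at most

$$C\Gamma\nu+C\alpha_2H\Gamma/\sqrt n\le C\Gamma\nu+\tfrac18\alpha_2H^2+C\alpha_2\Gamma^2/n .$$

Now consider the terms with $d_i'\le\delta$. If $\nu\sqrt n\ge\alpha_2H$, then $\|u\|^2\le Cn\nu^2$. At most $Cn\nu$ of the $f_i$ are then positive, and these terms add up to at most $Cn\nu\delta^2\le C\Gamma\nu$. Otherwise they add up to at most $\delta\|u\|^2\le Cc_0\alpha_2H^2$, with $C$ independent of $c_0$. For small $c_0$ this is at most $\tfrac18\alpha_2H^2$. □

## 4 The iteration bound

**Theorem 4.1.** *Let $2\le p<\infty$, $0<\tau\le1/4$ and $0<\beta\le1/2$ be fixed. For every monotone LCP, every starting point in $\mathcal W_p$ and every $L\ge1$, Algorithm 2.1 stops after $O(\sqrt nL)$ iterations if $p\le3$, and after $O(n^{(p-1)/(p+1)}L)$ iterations if $p\ge3$.*

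*Proof.* Let $H_0^2=4C_1\Gamma^2/n$ and $\Psi=(H^2-H_0^2)^+$. Initially $\Psi\le n^{1-2/p}\le\Gamma$. In Lemma 3.4 we have $\|y\|^2\le(1-\alpha_2)H^2$, so every iteration satisfies

$$\Psi'\le\Psi+C_1\Gamma\nu .$$

The values of $\nu$ over the run add up to at most $L+1$. The total increase of $\Psi$ is therefore $O(\Gamma L)$.

For a small constant $\epsilon$, we count three kinds of iterations.

(i) There are $O(\Gamma L)$ iterations with $\nu\ge\epsilon/\Gamma$.

(ii) Suppose that an iteration other than the first starts with $\|d\|_p<\beta\tau$. The preceding step was then a local, hence global, maximizer of the concave function $\nu$ on $[0,1]^2$. By (3) it had $\nu\ge\nu(1,0)\ge1/2$. This happens $O(L)$ times.

(iii) In the remaining iterations, $\|d\|_p=\beta\tau$ and $\nu<\epsilon/\Gamma$. For small $\epsilon$, Lemma 3.2 gives $H^2\ge H_0^2+1$, and Lemma 3.3 gives $\alpha_2H^2+\nu\|d\|_1\ge c$. Expanding the square, we have

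$$\|y\|^2\le(1-\alpha_2)H^2-\tfrac12\tau(1-\alpha_2)\nu\|d\|_1+n\nu^2 .$$

Lemma 3.4 then yields

$$\|d'\|^2\le H^2-\tfrac14\alpha_2H^2-\tfrac12\tau(1-\alpha_2)\nu\|d\|_1+C\epsilon .$$

Whether $\alpha_2\ge1/2$ or $\alpha_2<1/2$, the two subtracted terms add up to at least a positive constant independent of $\epsilon$. So for small $\epsilon$ each such iteration lowers $\Psi$ by a constant. There are $O(\Gamma L)$ of them. □

## 5 A family of linear programs

From now on $p\ge3$ and $1\le L\le n^{1/4}$. The construction and its analysis use constants $B\ge1$ and $\xi,\xi_1\in(0,1)$, which are specified in Section 6. After these we choose a large integer $Q$, put $\theta=1/Q$, and finally take $n$ large.

Constants in $O(\cdot)$ do not depend on $B,\xi,\xi_1,\theta$. A quantity is $o(1)$ if it can be made arbitrarily small by taking first $Q$ and then $n$ large, uniformly in $L$ and in the point considered. Define

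$$m=\lfloor(\theta^3n)^{p/(p+1)}\rfloor,\quad \delta=m^{-1/p},\quad h=\theta\delta,\quad A=B\sqrt\delta,\quad \kappa=h\sqrt n,$$

$$J=\lceil2L/h\rceil,\quad K=\lfloor\theta^2\delta\sqrt m\rfloor,\quad \gamma=\theta\delta/K,\quad \epsilon=\delta(\log n)^2/K .$$

For fixed $\theta$, the numbers $\delta$, $\kappa^2$ and $K^2$ have orders $n^{-1/(p+1)}$, $n^{(p-1)/(p+1)}$ and $n^{(p-2)/(p+1)}$. Also $m\le\theta^3n\delta$ and $K^2\le\delta\kappa^2$. We shall freely use the consequences

$$h=o(\delta),\quad m/n=o(h),\quad mA^2=o(\kappa^2),\quad J+K=o(m),\quad nh^{2p}=o(1),$$

$$\frac{A(L+\log n)}{\kappa^2}+\frac A\kappa+\gamma\log K=o(\epsilon),\qquad \epsilon=o(\delta),\qquad K^2\epsilon^2=o(\delta).$$

For $|j|\le J$ let $t_j=\exp(-jh)$ and

$$(F_j,G_j)=\begin{cases}(1,1)&\text{if } j=lQ+1\text{ for an integer } l\ge1,\\ (0,0)&\text{if } j=lQ+2\text{ for an integer } l\ge1,\\ (0,1)&\text{otherwise.}\end{cases}$$

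For $|i|\le2K$ let $R_i=\exp(-\delta)+i\gamma$, and let $o_i$ be 1 for odd $i$ and 0 for even $i$.

The variables are $v_j$ $(|j|\le J)$ and $y_i$ $(|i|\le2K)$. In terms of them we define

$$t=\sum_jt_jv_j,\qquad Z=1+\sum_io_iy_i,\qquad U=K+\sum_iiy_i,\qquad V=K-\sum_iiy_i,$$

$$X=1+A\sum_jF_jv_j+2\sum_i(R_i-R_0)y_i,\qquad Y=1+A\sum_jG_jv_j-\sum_i(R_i^2-R_0^2)y_i .$$

With $N=n-2m-2J-4K-5$, the following program has exactly $n$ inequalities:

$$\begin{aligned}\text{minimize}\quad&\sum_jt_j^2\big(N/2+mA\tau(F_j+G_j)\big)v_j\\ \text{subject to}\quad& e^Tv=e^Ty=1,\quad v\ge0,\quad y\ge0,\quad Z,U,V\ge0,\\ &t\ge0\ \ (N\text{ copies}),\quad X\ge0\ \ (m\text{ copies}),\quad Y\ge0\ \ (m\text{ copies}).\end{aligned}\tag{6}$$

Let $x$ be the vector of slacks and $s$ the vector of multipliers. They range over translates of two orthogonally complementary subspaces. Choose coordinates that parametrize the first subspace, and exchange $x_i$ with $s_i$ in all other coordinates. This produces (LCP) with a block skew-symmetric matrix. Algorithm 2.1 is invariant under such exchanges, so we work with (6) directly.

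Denote the multipliers of $v_j,y_i,Z,U,V$ by $\sigma_j,\omega_i,\chi,f_U,f_V$. Copies of a constraint will always have equal multipliers, namely $\pi$ for $t$, $\phi$ for $X$ and $\psi$ for $Y$. Dual feasibility reads

$$\sigma_j=\tfrac N2(t_j-\pi)^2+E_j+\text{const},\qquad E_j=mA\big(F_j(\tau t_j^2-\phi)+G_j(\tau t_j^2-\psi)\big),\tag{7}$$

$$\omega_i+\chi o_i+(f_U-f_V)i=m(\psi R_i^2-2\phi R_i)+\text{const},\tag{8}$$

where "const" is independent of the index. We put $R=\phi/\psi$.

The idea is as follows. As $\mu$ decreases, the mass of $v$ advances through the indices and takes $(X,Y)$ around a small triangle once in every $Q$ indices. The mass of $y$ follows $R$. When $R$ crosses a short interval around $R_0$, the slack $Z$ oscillates about $K$ times. On one side of the triangle $X$ and $Y$ move together, and the plane search takes long steps that push the product $X\phi$ below the target. The interval must then be crossed with this shortfall present, which costs order $K^2$ iterations.

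We start at the point with $\mu=1$, with $w_i=\tau$ for all copies of $X$ and $Y$, and with all other $w_i$ equal. This point exists. Indeed, (6) is bounded and strictly feasible, so its objective minus $\sum_iw_i\log x_i$ has a minimizer, and we take $s=w/x$ there. At this point $d=0$.

For a positive variable $a$ write $\dot a=\Delta a/a$. Let $\Lambda$ be the largest $|\dot a|$ over all slacks and multipliers. For a slack $a$, put $\Pi_a=\mu w_a$ and $\rho_a=r_a/w_a$. The relative changes of $a$ and its multiplier add up to $\rho_a\in[-\alpha_1,\alpha_2]$. Hence

$$\Pi_a'/\Pi_a=1+\rho_a(1+\dot a)-\dot a^2\le(1+\rho_a/2)^2 .\tag{9}$$

An admissible step has $\Lambda\le2$, so no variable more than triples. We call $a$ *low* if $w_a<\tau$. If $a$ is not low, then $\Pi_a'\le(1-\dot a^2)\Pi_a$.

Define the *levels*

$$\ell_X=\frac{\log(w_X/\tau)}\delta,\qquad \ell_Y=\frac{\log(w_Y/\tau)}\delta,\qquad \ell_R=\frac{\log R}\delta=\ell_X-\ell_Y+\frac{\log(Y/X)}\delta .$$

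A point of $\mathcal W_p$ is *regular* if copies have equal multipliers and

$$\exp(-2L)\le\mu\le1,\qquad w\le2e,\qquad \ell_X,\ell_Y\le3 .$$

Since there are $m$ copies, $d_X,d_Y\le\tau\delta/2$ at such a point. For $a\in\{X,Y\}$ this gives

$$\ell_a\ge-0.6,\qquad -3\delta\alpha_1\le\rho_a\le\delta\alpha_2 .\tag{10}$$

Moreover $X,Y=1+O(A)$ and $\phi,\psi=\tau\mu(1+O(A))$. From $e^Tw=n$ we get $w_t=1+O(m/n)=1+o(h)$. So $t$ is not low, and $D=o(h)$.

The next two lemmas locate the mass of $v$ and $y$.

**Lemma 5.1.** *At a regular point there is an index $j$ with $t_{j+1}<\pi\le t_j$. With $g_i=|t_i-t_j|/(ht_j)$, we have*

$$\sigma_i\ge c\kappa^2\mu g_i^2\quad(i\ne j,j+1),\qquad \sum_{i\ne j,j+1}v_i(1+g_i)=o(\epsilon/A).$$

*Furthermore $\sigma_j,\sigma_{j+1}=O(\kappa^2\mu)$, $t=t_j(1+O(h))$ and $\log\mu=-2jh+O(h)$.*

*Proof.* Let $t_k$ be a grid point nearest to $\pi$. Whether or not $\pi$ lies in the range of the grid,

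$$(t_i-\pi)^2-(t_k-\pi)^2\ge\tfrac12(t_i-t_k)^2-2h^2t_k^2 .$$

Insert this and (7) into $\sum_iv_i(\sigma_i-\sigma_k)\le2(2J+1)\mu$. We obtain

$$(t-t_k)^2\le\sum_iv_i(t_i-t_k)^2\le O\big((J+mA)/N+h^2\big)(\mu+t_k^2)\le\delta(\mu+t_k^2).$$

Recall that $\mu=(1+o(h))t\pi$. If $\pi>t_{-J}$, the inequality gives $t\ge t_{-J}/2$ and so $\mu>1$, which is excluded. Hence $\pi\le2t_k$ and $\mu\le3tt_k$, and it follows that $t=t_k(1+O(\sqrt\delta))$. Now $\pi\le t_J$ would give $\mu<\exp(-2L)$. So $j$ exists, and $\mu=t_j^2(1+O(\sqrt\delta))$.

Consequently $|E_i|\le2mA|t_i^2-t_j^2|+O(mA^2t_j^2)$. For $i\ne j$ we have

$$g_i\ge\tfrac12\min\{|i-j|,1/h\},\qquad t_i+t_j\le5|t_i-t_j|/h,$$

and therefore $|E_i|+|E_j|+|E_{j+1}|=o(1)N(t_i-t_j)^2$.

For $i\ne j,j+1$, let $k$ now be the nearer of $j$ and $j+1$ to $i$. Then

$$(t_i-\pi)^2-(t_k-\pi)^2\ge(t_i-t_k)^2\ge(t_i-t_j)^2/9 .$$

Since $\sigma_k>0$, (7) gives the bound on $\sigma_i$. The bound on the sum follows from $v_i\le2\mu/\sigma_i$ and $\sum_{i\ne j}1/g_i=O(L+\log n)$. It implies the estimates for $t$ and $\mu$. Finally, one of $v_j,v_{j+1}$ is at least $1/3$, so its multiplier is at most $6\mu$, and $|\sigma_j-\sigma_{j+1}|=O(\kappa^2\mu)$ by (7). □

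We say that the point lies on *edge* $j$, and write $\underline v=\min\{v_j,v_{j+1}\}$. Put $W=m\psi\gamma^2$, so that $W\ge c\mu/\theta^2$.

**Lemma 5.2.** *At a regular point there is an index $i_0$ such that $\omega_{i_0},\omega_{i_0+1}\le2W$ and*

$$\omega_i\ge W(i-i_0)^2/8\quad(i\ne i_0,i_0+1).$$

*Hence $y_{i_0}+y_{i_0+1}=1-o(1)$ and $\sum_i|i-i_0|y_i=O(\log K)$. If $R\le R_0-3K\gamma$, then*

$$U\le\frac{2\mu}{m\psi\gamma|R-R_0|}\le1 .$$

*If $R\ge R_0+3K\gamma$, the same bound holds for $V$.*

*Proof.* By (8),

$$\omega_i=W(i-\iota)^2-\chi o_i+\text{const},\qquad \iota=\frac{R-R_0}\gamma+\frac{f_U-f_V}{2W},$$

and $\chi\le2\mu=o(W)$. Let $i_0$ be the integer in $[-2K,2K-1]$ nearest to $\lfloor\iota\rfloor$. Comparing $\omega_i$ with the nearer of $\omega_{i_0},\omega_{i_0+1}$ gives its lower bound. The estimates for $y$ follow from $y_i\le2\mu/\omega_i$.

Since $U,V>0$, we have $|i_0|\le K+O(\log K)$. Thus $i_0=\lfloor\iota\rfloor$ and $|\iota|\le3K/2$. One of $\omega_{i_0},\omega_{i_0+1}$ is at most $6\mu$, and they differ by at most $W+2\mu$.

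If $R\le R_0-3K\gamma$, the formula for $\iota$ gives $f_U\ge W|R-R_0|/\gamma$, and we use $U\le2\mu/f_U$. The other case is symmetric. □

We turn to the search directions.

**Lemma 5.3.** *Consider a regular point on edge $j$ and $\alpha\in[0,1]^2$. With $b=\Delta v_{j+1}$,*

$$\Delta v_j=-b+O(\epsilon\Lambda/A),\qquad \dot t/h=-(1+o(1))b+O(\epsilon\Lambda/A),\tag{11}$$

$$\Delta X=A(F_{j+1}-F_j)b+O(\epsilon\Lambda),\qquad \Delta Y=A(G_{j+1}-G_j)b+O(\epsilon\Lambda),\tag{12}$$

$$b=(1-\tau+o(1))\frac{\alpha_1}h+O\Big(\Lambda\min\Big\{1,\frac1{\kappa^2\underline v}\Big\}+\frac{\rho_X^++\rho_Y^++\epsilon\Lambda}A\Big).\tag{13}$$

*If $\alpha$ is admissible, then $\alpha_1=O(h)$ and*

$$\dot X^2+\dot Y^2=O\big(A^2\underline v\,\alpha_1/h+\delta(\rho_X^++\rho_Y^+)+\epsilon^2\big).\tag{14}$$

*Proof.* We have $\sum_i\Delta v_i=\sum_i\Delta y_i=0$, $|\Delta v_i|\le\Lambda v_i$ and $|\Delta y_i|\le\Lambda y_i$. By Lemma 5.2, $y$ contributes $O(\Lambda\gamma\log K)$ to $\Delta X$ and $\Delta Y$. Now (11) and (12) follow from Lemma 5.1.

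The differences of the equations (7) are linear in the multipliers, and give

$$\Delta\sigma_i-\Delta\sigma_j=N(t_j-t_i)\pi\dot\pi+O\big(mA\mu(|\dot\phi|+|\dot\psi|)\big).\tag{15}$$

Taking $i=j+1$, we get

$$\frac{\dot\pi}h=O\Big(\frac{\Lambda(\sigma_j+\sigma_{j+1})}{\kappa^2\mu}\Big)+o(1)\frac{|\dot\phi|+|\dot\psi|}A .$$

Here $\sigma_j+\sigma_{j+1}=O(\mu\min\{\kappa^2,1/\underline v\})$. By (12),

$$|\dot\phi|+|\dot\psi|=O(A|b|+|\rho_X|+|\rho_Y|+\epsilon\Lambda).$$

Substitute these estimates and (11) into $\dot t+\dot\pi=\rho_t=-(1-\tau+o(1))\alpha_1$. By (10), the negative parts of $\rho_X$ and $\rho_Y$ are absorbed in the first term of (13). This proves (13).

For an admissible step, $|b|\le1$ and $\Lambda\le2$, so (13) gives $\alpha_1=O(h)$. Let $b_0$ be the absolute change of the smaller of $v_j,v_{j+1}$. Then $b_0\le2\underline v$ and $|b|=b_0+O(\epsilon/A)$. Multiplying (13) by $b_0$ gives

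$$b_0^2=O\big(\underline v\,\alpha_1/h+\kappa^{-2}+b_0(\rho_X^++\rho_Y^++\epsilon)/A\big).$$

Solving this quadratic inequality, and using (10) and (12), gives (14). □

The constraints $U,V\ge0$ are there for the next lemma. They keep most of the $y_i$ almost still while $R$ is away from $R_0$.

**Lemma 5.4.** *Consider a regular point with $|R-R_0|\ge3K\gamma$, and let $a$ range over the slacks $y_i,Z,U,V$. Put $\tilde\rho_a=\rho_a-\dot\psi$ and $\zeta_a=\tilde\rho_a-\dot a$. Then*

$$\|\zeta\|=O(\|\tilde\rho\|_p+\Xi),\qquad\text{where }\ \Xi=\frac{|\dot\phi-\dot\psi|}{|R-R_0|}.$$

*Proof.* The multiplier of $a$ has relative change $\zeta_a+\dot\psi$. Take the increment of (8) and subtract $\dot\psi$ times (8). Writing $\zeta_i$ for $\zeta_{y_i}$, we get

$$\omega_i\zeta_i+\chi\zeta_Zo_i+(f_U\zeta_U-f_V\zeta_V)i=-2m\phi(\dot\phi-\dot\psi)R_i+\text{const}.\tag{16}$$

Thus $\omega_i\zeta_i+\chi\zeta_Zo_i$ is affine in $i$. At $i_0$ and $i_0+1$ it is $O(W\|\zeta\|)$. For the other indices Lemma 5.2 then gives $\zeta_i=O(\|\zeta\|/|i-i_0|)$. Since $p<\infty$, it follows that $\|\zeta\|_{p/(p-1)}=O(\|\zeta\|)$.

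Multiply (16) by $\Delta y_i$ and sum over $i$:

$$\mu\sum_aw_a\zeta_a(\tilde\rho_a-\zeta_a)=-2m\phi\gamma(\dot\phi-\dot\psi)\Delta U .$$

We have $|\Delta U|=|\Delta V|\le\min\{U,V\}(\|\tilde\rho\|_p+\|\zeta\|)$. By Lemma 5.2 and Hölder's inequality,

$$\|\zeta\|^2=O\big(\|\tilde\rho\|_p\|\zeta\|+\Xi(\|\tilde\rho\|_p+\|\zeta\|)\big),$$

which proves the claim. □

## 6 The lower bound

For $l\ge1$, call $lQ$, $lQ+1$ and $lQ+2$ the first, second and third edge of *phase* $l$. By (12), $X$ *moves* on the first edge, $Y$ moves on the third, and both move on the second.

On all three edges $\log\mu=-2l\delta+o(\delta)$. Since $\mu$ decreases along the run, the same holds at every iterate between two such iterates.

Lemma 5.1 gives $Y-X=o(\delta)$ on a second edge, and $Y-X\ge A\underline v-o(\delta)$ on a first or third edge. Since $F_j\le G_j$, every regular point satisfies

$$\ell_X-\ell_Y\le\ell_R+o(1),\quad\text{with equality on second edges.}\tag{17}$$

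We call a regular point *free* if $\underline v\ge\xi/2$ and it lies either on a first or third edge, or on a second edge with

$$\ell_R\le-1-\tfrac12\max\{-\ell_X,\xi_1\}.\tag{18}$$

In the latter case $Y$ is not low, by (10) and (17). From a free point the plane search must take a long step.

**Lemma 6.1.** *There is $\lambda\in(0,1]$, depending only on $p,\tau,\beta$, with the following property. At a free point, the step of Algorithm 2.1 has $b\ge\lambda\vartheta/4$, where $\vartheta=\min\{\underline v,1/B\}$.*

*Proof.* Try $\alpha=(\lambda\vartheta h,\lambda)$. We claim that the vector of all relative changes has $\ell_{2p}$ norm $O(\bar\lambda)$, where $\bar\lambda=\lambda+o(1)\Lambda$. Since

$$\|\rho\|_{2p}\le\lambda hn^{1/(2p)}+2\lambda\|d\|_p/\tau\le2\lambda,$$

it suffices to treat either the slack or the multiplier of each constraint.

By (11)–(13), $b$ and $\Delta v_j$ are $O(\vartheta\bar\lambda)$. Hence

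$$\dot v_j,\dot v_{j+1}=O(\bar\lambda),\qquad \dot t,\dot\pi=O(h\bar\lambda),\qquad \dot X,\dot Y,\dot\phi,\dot\psi=O(A\vartheta\bar\lambda)=O(\sqrt\delta\,\bar\lambda).$$

As $Nh^{2p}\le1$ and $m\delta^p=1$, this covers all copies of $t$, $X$ and $Y$. For $i\ne j,j+1$, (15) gives $\Delta\sigma_i=O(\kappa^2\mu g_i\bar\lambda)$. So $\dot\sigma_i=O(\bar\lambda/g_i)$, and $\sum_{i\ne j}g_i^{-2p}=O(1)$.

For the remaining constraints we use Lemma 5.4. Since $K^{1/p}\le\delta^{-1/2}$, we have $\|\tilde\rho\|_p=O(\bar\lambda)$. On a first or third edge $R\ge1+A\vartheta/2$, so $\Xi=O(\bar\lambda)$. On a second edge put $\xi_2=\max\{-\ell_X,\xi_1\}$. Then (18), (10) and (12) give

$$R_0-R\ge\delta\xi_2/4,\qquad |\rho_X|+|\rho_Y|=O(\lambda\delta\xi_2),\qquad \dot X-\dot Y=o(\delta)\Lambda .$$

Again $\Xi=O(\bar\lambda)$. In both cases $|R-R_0|\ge3\theta\delta=3K\gamma$, so Lemma 5.4 applies and proves the claim.

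The claim implies $\Lambda=O(\lambda)$, and hence $\|\Delta x\Delta s/\mu\|_p=O(\lambda^2)$. Fix $\lambda$ so that this norm is at most $\lambda\beta\tau$. Since $\Delta x^T\Delta s=0$ and $D=o(h)$, (2) gives $\nu\ge\lambda\vartheta h/2$. By (4) and Proposition 3.1, the trial step is admissible.

The optimal step therefore has $\alpha_1\ge\nu\ge\lambda\vartheta h/2$. By (13), it has $b\ge\tfrac38\lambda\vartheta-o(1)$. □

We now fix

$$B=400/\lambda,\qquad \xi=c_1/B^2,\qquad \xi_1=800\xi^2,$$

where $c_1\le1$ is a small constant chosen in the proof of Lemma 6.4. By (12), if $a\in\{X,Y\}$ moves on the edge of a free iterate, then the step satisfies

$$|\dot a|\ge\tfrac45Ab\ge A\lambda\vartheta/5 .\tag{19}$$

Let $T_j=\sum_{i>j}v_i$, and let $k(j,\eta)$ be the first iteration with $T_j\ge\eta$. We use this for edges $j$ of a phase and for $\xi\le\eta\le1/4$. Initially $T_j=o(1)$, and $T_j$ at most triples in a step. Hence $\eta\le T_j\le3\eta$ at iteration $k(j,\eta)$. A regular point with $\xi\le T_j\le3/4$ lies on edge $j$ and has $v_{j+1}=T_j-o(1)$. If this point is free, the step increases $T_j$.

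**Lemma 6.2.** *Let $a\in\{X,Y\}$ move on edge $j$, and let the iterates up to and including $k(j,1/4)$ be regular. If $j$ is a second edge, assume also that (18) holds for $k(j,1/20)\le k<k(j,1/4)$. Then $a$ is low at some iterate $k$ with $k(j,1/20)\le k<k(j,1/4)$.*

*Proof.* By induction these iterates are free and have $\underline v\ge1/21$, so $\vartheta=1/B$. Their values of $b$ add up to at least $1/4-3/20-o(1)\ge1/11$. By (19),

$$\sum\dot a^2\ge\frac{\lambda\sqrt\delta}5\cdot\frac{4A}{55}>5\delta .$$

If $a$ were never low, $\ell_a$ would fall by at least $5-o(1)$. This contradicts $-0.6\le\ell_a\le3$. □

Let $a\in\{X,Y\}$. The product $\Pi_a$ can increase only in a step where $a$ is low. In that case (9) gives $\Pi_a'\le\mu(\tau+d_a^2/(4w_a))$. Consequently,

$$\ell_a\le0\text{ at iterate }k\quad\Longrightarrow\quad \Pi_a\le(1+\delta^2)\tau\mu_k\text{ at all later iterates.}\tag{20}$$

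**Lemma 6.3.** *All iterates are regular.*

*Proof.* The starting point is regular. Suppose that iterates $0,\dots,k$ are regular and that $\mu_k>\exp(-L)$. The next step keeps the multipliers of copies equal. It has $0\le\nu\le\alpha_1=O(h)$, so $\mu_{k+1}$ is in the required range.

If $w_a\le3/2$, then (9) gives $w_a'\le2$. If $w_a>3/2$, then

$$\Pi_a'/\Pi_a\le1-\alpha_1(1-2\tau/3)+\alpha_1^2/4\le1-\alpha_1(1-\tau+D)\le\mu'/\mu,$$

so $w_a'\le w_a$.

Let $l$ be the largest positive integer with $\log\mu_k\le-(2l+0.5)\delta$, and put $l=0$ if there is none. If $l\ge1$, iterate $k$ lies beyond the edges of phase $l$. Apply Lemma 6.2 to the first and third of these edges. Each of $\ell_X,\ell_Y$ was then nonpositive at some iterate with $\log\mu=-2l\delta+o(\delta)$. For $l=0$ this is true of the starting point. Since $\log\mu_{k+1}\ge-(2l+2.5)\delta-o(\delta)$, (20) gives $\ell_X',\ell_Y'\le2.5+o(1)$. □

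**Lemma 6.4.** *Let $l\ge1$ and $(2l+1)\delta\le L$. Let $I_l$ be the set of iterations $k$ with*

$$-(2l+1)\delta<\log\mu_k\le-(2l-1.9)\delta .$$

*Then $|I_l|\ge c\,\xi_1K^2/B^2$.*

*Proof.* We may assume that $|I_l|\le K^2$.

*Part 1: the total upward correction of $X$ and $Y$ is limited.* By (9), each step lowers $\log\Pi_t$ by at least $\alpha_1/2$. Also $\log\Pi_t=\log\mu+o(h)$. Hence $\sum\alpha_1=O(\delta)$ over $I_l$. By Lemma 5.1, $\sum\alpha_1=O(h)$ over the iterations on the three edges of phase $l$.

Within $I_l$, the variables $X$ and $Y$ move only on those three edges. On an edge where $a\in\{X,Y\}$ does not move, (12) gives $\dot a^2=O(\epsilon^2)$. Since $\dot a$ and $\rho_a$ are always $o(1)$, (9) and (10) give

$$\log(\Pi_a'/\Pi_a)\ge\tfrac12\rho_a^+-6\delta\alpha_1-2\dot a^2 .\tag{21}$$

Let $S=\sum_{k\in I_l}(\rho_X^++\rho_Y^+)$. The net change of $\log\Pi_a$ over $I_l$ is $O(\delta)$. Summing (21) and using (14) gives $S=O(A^2+\delta S+K^2\epsilon^2)$. Therefore

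$$S=O(B^2\delta).\tag{22}$$

*Part 2: the second edge is entered with $R$ below $R_0$.* Put $j=lQ+1$, $k_0=\min I_l$ and $k_1=k(j,\xi)$. For $k_0\le k<k_1$, either $Y$ does not move on the current edge, or the edge is $j$ and $\underline v<\xi$. By (14) and (22),

$$\sum_{k_0\le k<k_1}\dot Y^2\le O(B^2\xi\delta)+o(\delta)\le0.01\,\delta,$$

provided that $c_1$ is small enough.

So $\log\Pi_Y$ falls by at most $0.03\,\delta$ between $k_0$ and $k_1$, while $\log\mu$ falls by $(1.9+o(1))\delta$. Since $\ell_Y\ge-0.6$ at $k_0$, we have $\ell_Y\ge1.26$ at $k_1$. Lemma 6.2 for the first edge, together with (20), gives $\ell_X\le o(1)$ at $k_1$. Hence $\ell_R\le-1.25$ there.

*Part 3: long steps create a shortfall.* Let $k_2\ge k_1$ be the first iteration at which (18) fails. From $k_1$ until the earlier of $k_2$ and $k(j,1/4)$, the iterates are free, $T_j$ increases, and $Y$ is not low. Lemma 6.2, applied to $Y$, therefore shows that $k_2<k(j,1/4)$. In particular, iterate $k_2$ is on edge $j$.

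By Lemma 6.1, $k_2-k_1=O(1/\xi)$. By (12) and (19), each of these steps has $\dot X<0$ and $\dot X^2\ge2\xi_1\delta$. We claim that $\ell_X\le-\xi_1$ at $k_2$.

Suppose first that $X$ is low at some $k\in[k_1,k_2)$. Then (9) gives $\Pi_X'\le\tau\mu-\Pi_X\dot X^2$, so $\ell_X'\le-2\xi_1+o(1)$. This repeats until $k_2$.

Otherwise neither $X$ nor $Y$ is low on $[k_1,k_2)$. Then $\rho_X$, $\rho_Y$ and $\dot X^2-\dot Y^2$ are $o(\delta)$ in each step. Thus $\ell_X-\ell_Y$ changes by $o(1)$ in total, and $\ell_R\le-1.2$ at $k_2$. Since $\xi_1<0.4$, the failure of (18) forces $\ell_X<-0.4$. The claim follows.

The failure of (18) now reads $\ell_R>-1+\ell_X/2$. With (17), this gives

$$\ell_Y\le1-\xi_1/2+o(1)\quad\text{at }k_2 .\tag{23}$$

*Part 4: the shortfall persists while $R$ passes $R_0$.* Let $k_3\ge k_2$ be the first iteration with $R\ge R_0+3K\gamma$. We have $k_3\le k(j+1,1/20)$, because that iterate comes after $k_2$ and has $R\ge1$. So $\log\mu$ changes by $o(\delta)$ between $k_2$ and $k_3$.

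For $k_2\le k<k_3$, (17) gives $\ell_X-\ell_Y\le-1+o(1)$. Hence $Y$ is not low, $\Pi_Y$ does not increase, and (23) continues to hold. It follows that $\ell_X\le-\xi_1/3$, and so $\rho_X\ge\alpha_2\xi_1\delta/3$. By (22),

$$\sum_{k_2\le k<k_3}\alpha_2=O(B^2/\xi_1).$$

Let $k_*=\max\{k_1,k_2-1\}$. By (9), $\log(\Pi_Z'/\Pi_Z)\le3\alpha_2-\dot Z^2$. Since $\tau/2\le w_Z\le2$, summation gives

$$\sum_{k_*\le k<k_3}\dot Z^2=O(B^2/\xi_1).\tag{24}$$

At $k_*$ we have $R\le R_0-3K\gamma$. By Lemma 5.2, $i_0\le-K+O(\log K)$ at $k_*$, and $i_0\ge K-O(\log K)$ at $k_3$.

For each $|i|\le K/2$, consider the first iteration after $k_*$ at which $\sum_{i'>i}y_{i'}>1/16$. The sum is then at most $3/16$. Also $i_0\ge i$, so the indices below $i$ carry mass $o(1)$. Hence $y_i\ge3/4$.

These iterations occur in the order of $i$, and no later than $k_3$. Along them $Z$ is alternately at most $5/4$ and at least $7/4$. As $Z\le2$,

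$$\sum_{k_*\le k<k_3}|\dot Z|\ge K/5 .$$

With (24), the Cauchy–Schwarz inequality gives $k_3-k_*\ge c\,\xi_1K^2/B^2$. All these iterations belong to $I_l$. □

**Theorem 6.5.** *Fix $3\le p<\infty$, $0<\tau\le1/4$ and $0<\beta\le1/2$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $1\le L\le n^{1/4}$. There is a linear program with $n$ inequalities, and a strictly feasible starting point with $x^0s^0\ge\tau\mu_0e$, on which Algorithm 2.1 takes at least*

$$c\,n^{(p-1)/(p+1)}L$$

*iterations, however ties in the plane search are broken.*

*Proof.* Fix $Q$ large enough for the preceding lemmas. Then $B,\xi_1,\theta$ all depend only on $p,\tau,\beta$. Lemma 6.4 applies to at least $L/(3\delta)$ values of $l$, and each iteration lies in at most two of the sets $I_l$. Finally, $K^2/\delta$ has order $n^{(p-1)/(p+1)}$. □

The exponent $(p-1)/(p+1)$ exceeds $1/2$ exactly when $p>3$. Theorems 4.1 and 6.5 therefore give the threshold.

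**Corollary 6.6.** *For fixed $2\le p<\infty$, $0<\tau\le1/4$ and $0<\beta\le1/2$, Algorithm 2.1 has an $O(\sqrt nL)$ iteration bound if and only if $p\le3$. This holds both for monotone LCP and for linear programming.*

The starting point in Theorem 6.5 also lies in $\mathcal W_3$. So for $p>3$, restricting the plane search to $\mathcal W_3$ speeds up the method on the same problem, from the same point, by a factor of order at least $n^{(p-3)/(2p+2)}$.

Our constants depend on $p$, and we make no claim for $p=\infty$. The upper bound uses the exactness of the plane search, in Lemma 3.3 and in case (ii) of Theorem 4.1. We have not shown that it extends to the line-search variants of [2].
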